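# Variance targeting in the panel GARCH model when the fourth moment is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variance-targeting estimator of a panel GARCH model with fixed effects when the squared disturbances have tail index $\kappa\in(1,2]$. For $\kappa<2$, the incidental parameter bias has order $T^{1-\kappa}$ instead of $T^{-1}$. We give its coefficient in closed form and prove that it never vanishes. The limit law is stable when $N\ll T^{\kappa-1}$, infinitely divisible when $N$ is proportional to $T^{\kappa-1}$, and normal when $N\gg T^{\kappa-1}$. In the last case the bias dominates the sampling error, and the half-panel jackknife retains the fraction $2-2^{\kappa-1}$ of it. At $\kappa=2$, the bias has order $T^{-1}\log T$. Finally, a different closed-form target, with one extra common parameter, restores the rate $(NT)^{-1/2}$ and the validity of the jackknife without a fourth moment of the data.

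## 1 Introduction

Panel GARCH models estimate volatility dynamics from many short series. The $N$ series share their GARCH coefficients, and each has its own mean and variance. The usual way to handle the $N$ variances is variance targeting (VT), which replaces them by sample variances over the $T$ periods before maximizing the quasi-likelihood (Pakel et al., 2011). Su and Zhu (2024) develop the large-$N$, large-$T$ theory of this VT quasi-maximum likelihood (VT-QML) estimator. They obtain a normal limit at rate $(NT)^{-1/2}$ with a bias of order $1/T$, and they remove the bias by the half-panel jackknife.

A sample variance converges at rate $T^{-1/2}$ when the data have a fourth moment, and GARCH processes often lack one. For example, the Gaussian GARCH(1,1) process with coefficients $(0.12,0.87)$ has finite variance but an infinite fourth moment, because $0.99^2+2(0.12)^2>1$. Without ARMA terms, the assumptions listed by Su and Zhu (2024) allow such a process, although the variance in their Theorem 4.5 is then infinite.

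Two strands of literature bear on this case. The first concerns a fixed number of series. There the VT estimator is asymptotically normal under a finite fourth moment (Francq et al., 2011) and has a singular stable limit under heavier tails (Vaynman and Beare, 2014; see also Pedersen, 2016). No bias appears in these limits.

The second concerns large panels with fixed effects, where the bias has order $1/T$ and is found by a Taylor expansion in the estimated effects (Hahn and Newey, 2004; Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015). Egger et al. (2026) allow heavy tails in a gravity model with many fixed effects. In their setting, estimating the effects changes the limit only through a projection of the covariates.

This paper asks whether pooling many series averages out the heavy-tailed errors in their variance targets. Our answer has three parts.

First, we find the limit law of the VT-QML estimator for every growth rate of $N$. For tail index $\kappa<2$, pooling does restore normality once $N/T^{\kappa-1}\to\infty$. However, the ratio of bias to sampling error is then of order $(N/T^{\kappa-1})^{1/2}$. Hence no growth rate gives a centered normal limit.

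Second, we compute the bias. It has the fractional order $T^{1-\kappa}$ and depends on the expected score at all overestimates of the variance, so no Taylor expansion at the true effects produces it. A concavity argument shows that it is never zero. For GARCH(1,1), it follows that the fourth moment is necessary and sufficient for the rate in Su and Zhu (2024). When $\kappa<2$ and $N$ is proportional to $T$, jackknife confidence sets of the usual width have coverage tending to zero.

Third, we provide a remedy that keeps the closed form of the targets. The variance effect is a scale, so a mean absolute difference identifies it up to a constant that is common to all series. Estimating this one constant from the panel gives standard asymptotics.

Transitions between stable and normal limits are known for aggregated traffic (Mikosch et al., 2002; Gaigalas and Kaj, 2003) and for truncated heavy tails (Chakrabarty and Samorodnitsky, 2012). Our main technical step shows that the GARCH score acts as such a truncation. Up to a remainder with negligible mean and variance, the score of each series is a bounded function of the error in its sample variance.

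Section 2 gives the model and the estimator. Section 3 provides limit theorems for bounded transforms of heavy-tailed errors. Section 4 states the main results, and Section 5 concludes. All proofs are in the appendices.

We write $\top$ for transposition, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$-norm. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line, and they do not depend on $i,t,N,T$. All limits are taken as $T\to\infty$ with $N=N_T\ge1$.

## 2 The model and its estimation method

### 2.1 The panel GARCH model

We take the model of Su and Zhu (2024) with fixed effects in both mean and variance, and without regressors or ARMA terms. After factoring out the variance $\omega_{0i}$, it reads

$$
y_{it}=\mu_{0i}+\sqrt{\omega_{0i}}\,z_{it},\qquad z_{it}=\sqrt{h_{it}}\,\epsilon_{it},\qquad
h_{it}=\gamma(\zeta_0)+\sum_{l=1}^L\tau_{0l}z_{i,t-l}^2+\sum_{k=1}^K\nu_{0k}h_{i,t-k}. \tag{2.1}
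$$

Here $L,K\ge1$, $\zeta=(\tau_1,\dots,\tau_L,\nu_1,\dots,\nu_K)^\top$ and $\gamma(\zeta)=1-\sum_l\tau_l-\sum_k\nu_k$. We use the stationary solution, for which ${\rm E}z_{it}^2=1$. The index $i$ is dropped when only one series is involved.

Let $\tau(x)=\sum_l\tau_lx^l$ and $\nu(x)=1-\sum_k\nu_kx^k$, and define

$$
\frac1{\nu(x)}=\sum_{j\ge0}\pi_j(\zeta)x^j,\qquad \frac{\tau(x)}{\nu(x)}=\sum_{j\ge1}\psi_j(\zeta)x^j,\qquad a(\zeta)=\frac{\gamma(\zeta)}{\nu(1)}.
$$

Put $h_t(\zeta)=a(\zeta)+\sum_j\psi_j(\zeta)z_{t-j}^2$, so that $h_t=h_t(\zeta_0)\ge a:=a(\zeta_0)$. The gradients of $h_t(\zeta)$ and $a(\zeta)$ at $\zeta_0$ are denoted by $\dot h_t$ and $\dot a$.

### 2.2 The variance-targeting estimator

Let $\hat u_{it}=y_{it}-T^{-1}\sum_sy_{is}$. For $\omega=(\omega_1,\dots,\omega_N)$, define

$$
\hat h_{it}=\omega_i\gamma(\zeta)+\sum_l\tau_l\hat u_{i,t-l}^2+\sum_k\nu_k\hat h_{i,t-k},\qquad
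\hat{\mathcal L}(\zeta,\omega)=-\frac1{2NT}\sum_{i,t}\Big(\log\hat h_{it}+\frac{\hat u_{it}^2}{\hat h_{it}}\Big),
$$

with initial values $\hat u_{it}=0$ and $\hat h_{it}=c_h>0$ for $t\le0$. The VT-QML estimator and its half-panel jackknife are

$$
\hat\zeta=\arg\max_{\zeta\in\Theta}\hat{\mathcal L}(\zeta,\hat\omega)\ \text{ with }\ \hat\omega_i=\frac1T\sum_t\hat u_{it}^2,\qquad
\hat\zeta_J=2\hat\zeta-\tfrac12(\hat\zeta_1+\hat\zeta_2).
$$

Here $\hat\zeta_1$ and $\hat\zeta_2$ are computed from the first and last $T/2$ periods. We take $T$ even whenever the jackknife is used.

## 3 The asymptotics of bounded transforms

Let $\sigma^2\ge0$, and let $\Lambda$ be an atomless measure on $(0,\infty)$ with $\int\min(x^2,x)\Lambda(dx)<\infty$. Call $f$ *admissible* if it is bounded and continuous on $[-1,\infty)$ and twice continuously differentiable near zero. For such $f$, put

$$
\mathcal Af=\frac{\sigma^2}2f''(0)+\int_0^\infty\{f(x)-f(0)-f'(0)x\}\,\Lambda(dx).
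$$

Let $\mathcal S$ be the centered infinitely divisible variable with ${\rm E}e^{\mathrm is\mathcal S}=\exp\{\mathcal A(e^{\mathrm is\,\cdot})\}$.

**Condition 1.** For each $T$, the variables $X_{1T},X_{2T},\dots$ are i.i.d. with $X_{iT}\ge-1$ and ${\rm E}X_{iT}=0$. For some sequence $\delta_T\to0$, we have $\sum_{i\le1/\delta_T}X_{iT}\stackrel{d}{\to}\mathcal S$.

The first theorem is a form of the classical convergence criterion for triangular arrays.

**Theorem 3.1.** *Under Condition 1, $\delta_T^{-1}\{{\rm E}f(X_{1T})-f(0)\}\to\mathcal Af$ for every admissible $f$. Moreover, ${\rm E}\min(X_{1T}^2,|X_{1T}|)=O(\delta_T)$.*

**Theorem 3.2.** *Suppose that Condition 1 holds and that $g$ is an admissible vector function with $g(0)=0$. Let $\bar g$ and $\bar X$ be the averages of $g(X_{iT})$ and $X_{iT}$ over $i\le N$.*

*(i) For any $N$, $\bar g=g'(0)\bar X+O_p(\delta_T)$.*

*(ii) If $N\delta_T\to\lambda\in(0,\infty)$, then $N\bar g\stackrel d\to W_\lambda$, where ${\rm E}e^{\mathrm is^\top W_\lambda}=\exp\{\lambda\mathcal A(e^{\mathrm is^\top g})\}$.*

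*(iii) If $N\delta_T\to\infty$, then $\sqrt{N/\delta_T}\,(\bar g-{\rm E}\bar g)\stackrel d\to N(0,\mathcal A(gg^\top))$.*

## 4 The asymptotics of the estimators

### 4.1 The technical assumptions

**Assumption 4.1.** $\Theta$ is a compact convex subset of $\{\zeta\in(0,\infty)^{L+K}:\gamma(\zeta)>0\}$ with $\zeta_0$ in its interior. At $\zeta_0$, the polynomials $\tau(x)$ and $\nu(x)$ have no common root. The fixed effects are non-random, with $\inf_i\omega_{0i}>0$.

**Assumption 4.2.** The $\epsilon_{it}$ are i.i.d. with a continuous distribution, mean zero and variance one. Also ${\rm E}|\epsilon_{it}|^r<\infty$ for some $r>4$.

The last assumption concerns a single series. It uses the following notation, with a constant $c>0$.

| | $\alpha_n$ | $\delta_T$ | $\sigma^2$ | $\Lambda(x,\infty)$ |
|---|---|---|---|---|
| $1<\kappa<2$ | $n^{1/\kappa}$ | $T^{1-\kappa}$ | $0$ | $cx^{-\kappa}$ |
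| $\kappa=2$ | $(n\log n)^{1/2}$ | $2T^{-1}\log T$ | $c$ | $0$ |

Thus $\mathcal S$ is $\kappa$-stable in the first row and normal in the second. In both rows, $T\delta_T\to\infty$.

**Assumption 4.3.** For some $\kappa\in(1,2]$ and $c>0$, $\alpha_n^{-1}\sum_{t=1}^n(z_t^2-1)\stackrel d\to\mathcal S$ as $n\to\infty$.

For higher orders we keep this as a hypothesis. For GARCH(1,1), known results show that it covers every case with an infinite fourth moment.

**Proposition 4.1.** *Suppose that Assumptions 4.1–4.2 hold, $L=K=1$, and $\epsilon_t$ has an everywhere positive density. If ${\rm E}z_t^4=\infty$, then Assumption 4.3 holds, and $\kappa$ is the positive root of ${\rm E}(\tau_{01}\epsilon_t^2+\nu_{01})^\kappa=1$.*

From now on, $X_{iT}=T^{-1}\sum_{t=1}^T(z_{it}^2-1)$. The next proposition carries Assumption 4.3 over to the panel.

**Proposition 4.2.** *Under Assumptions 4.1–4.3, $(NT/\alpha_{NT})\bar X\stackrel d\to\mathcal S$ whenever $N=o(T)$. In particular, Condition 1 holds.*

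### 4.2 The asymptotics of $\hat\zeta$

If the target of a series is $1+x$ times its true variance, its expected score at $\zeta_0$ is

$$
g(x)=-\frac{ax}2\,{\rm E}\bigg[\frac{\dot h_t+x\dot a}{(h_t+ax)^2}\bigg]. \tag{4.1}
$$

This function is bounded on $[0,\infty)$. Its values near $x=-1$ do not affect $\mathcal A$, so we may modify them to make $g$ admissible. Let $W_\lambda$ be as in Theorem 3.2 for this $g$, and define

$$
\Gamma=\tfrac12{\rm E}(\dot h_t\dot h_t^\top/h_t^2),\qquad b=\Gamma^{-1}\mathcal Ag,\qquad\Omega=\mathcal A(gg^\top).
$$

**Theorem 4.1.** *Suppose that Assumptions 4.1–4.3 hold.*

*(i) If $N\delta_T\to0$, then*
$$
\frac{NT}{\alpha_{NT}}(\hat\zeta-\zeta_0)\stackrel d\to\Gamma^{-1}g'(0)\,\mathcal S .
$$

*(ii) If $N\delta_T\to\lambda\in(0,\infty)$, then*
$$
N(\hat\zeta-\zeta_0)\stackrel d\to\Gamma^{-1}W_\lambda .
$$

*(iii) If $N\delta_T\to\infty$, then there is a non-random sequence $\zeta_{NT}=\zeta_0+\delta_T\{b+o(1)\}$ such that*
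$$
\sqrt{N/\delta_T}\,(\hat\zeta-\zeta_{NT})\stackrel d\to N(0,\Gamma^{-1}\Omega\Gamma^{-1}).
$$
*In particular, $\delta_T^{-1}(\hat\zeta-\zeta_0)\stackrel p\to b$.*

The next theorem evaluates the bias and shows that none of these limits is zero.

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.3 hold. Let $d_\kappa=\pi\kappa/|\sin\pi\kappa|$ for $\kappa<2$, and let $d_2=1$. Then*

$$
b=\frac{c\,d_\kappa}2\,\Gamma^{-1}\,{\rm E}\bigg[\Big(\frac a{h_t}\Big)^{\kappa}\Big\{\kappa\frac{\dot h_t}{h_t}-(\kappa-1)\frac{\dot a}a\Big\}\bigg]. \tag{4.2}
$$

*Moreover, $b\ne0$, $g'(0)\ne0$ and $\Omega\ne0$. If $\kappa<2$, then $W_\lambda$ is not normal. If in addition $L=K=1$, then $\Omega$ is positive definite.*

**Remark 1.** For $\kappa<2$, the expected number of series with $X_{iT}>1$ is asymptotic to $cN\delta_T$. In case (i) such series are absent with probability tending to one, and the limit has the rank-one form found by Vaynman and Beare (2014). In case (iii) there are many of them, and the boundedness of $g$ yields normality. The same boundedness causes the bias. The errors $X_{iT}$ have mean zero because rare large overestimates balance frequent small underestimates, and the score caps the former.

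**Remark 2.** If $N$ is proportional to $T$ and $\kappa<2$, the bias has order $T^{1-\kappa}$ and the sampling error has order $T^{-\kappa/2}$. In Theorem 4.4 of Su and Zhu (2024), both have order $T^{-1}$. A finite fourth moment must therefore be counted among the hypotheses of that theorem. For the rate, this requirement is exact.

**Corollary 4.1.** *Suppose that Assumptions 4.1–4.2 hold, $L=K=1$, $\epsilon_t$ has an everywhere positive density, and $N=O(T)$. Then $\sqrt{NT}(\hat\zeta-\zeta_0)=O_p(1)$ if and only if ${\rm E}z_t^4<\infty$.*

### 4.3 Bias correction of $\hat\zeta$

**Theorem 4.3.** *Suppose that Assumptions 4.1–4.3 hold with $\kappa<2$, and that $N/T^{\kappa-1}\to\infty$. Then*
$$
T^{\kappa-1}(\hat\zeta_J-\zeta_0)\stackrel p\to(2-2^{\kappa-1})\,b\ne0 .
$$
*Any confidence set that contains $\hat\zeta$ or $\hat\zeta_J$ and has diameter $o_p(T^{1-\kappa})$ covers $\zeta_0$ with probability tending to zero.*

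The theorem applies to diameters of the nominal order $(NT)^{-1/2}$. It also applies to the larger order $(NT^{\kappa-1})^{-1/2}$ in Theorem 4.1(iii), so correcting the standard errors does not restore coverage.

By Theorem 4.1(iii), the reweighted jackknife
$$
\hat\zeta-\frac{(\hat\zeta_1+\hat\zeta_2)/2-\hat\zeta}{2^{\kappa-1}-1}
$$
has error $o_p(T^{1-\kappa})$. It requires $\kappa$, however, and we do not claim that its remaining bias is smaller than its sampling error. We change the target instead.

### 4.4 The scale-targeting estimator

Let $\hat s_i=(T-1)^{-1}\sum_{t=2}^T|y_{it}-y_{i,t-1}|$ and $\eta_0=-2\log{\rm E}|z_1-z_0|$. Then $\omega_{0i}=e^{\eta_0}({\rm E}\hat s_i)^2$, where $\eta_0$ is unknown but does not depend on $i$. For a compact interval $\mathcal E$ with $\eta_0$ in its interior, define

$$
(\tilde\zeta,\tilde\eta)=\arg\max_{\Theta\times\mathcal E}\hat{\mathcal L}\big(\zeta,(e^\eta\hat s_1^2,\dots,e^\eta\hat s_N^2)\big).
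$$

This problem has $L+K+1$ variables for every $N$. Let $\tilde\zeta_J$ be the half-panel jackknife of $\tilde\zeta$. Put $\Phi_t=(\dot h_t^\top,a)^\top/h_t$ and

$$
\mathcal J=\tfrac12{\rm E}(\Phi_t\Phi_t^\top),\qquad
\varphi={\rm E}\Big[\frac{\Phi_t}{h_t}\sum_{j\ge1}\psi_j(\zeta_0)z_{t-j}\Big],\qquad
\chi_t=\tfrac12(\epsilon_t^2-1)\Phi_t+\varphi z_t .
$$

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.2 hold and $N=O(T)$. Then*
$$
\sqrt{NT}(\tilde\zeta_J-\zeta_0)\stackrel d\to N(0,\Sigma),
$$
*where $\Sigma$ is the leading $(L+K)\times(L+K)$ block of $\mathcal J^{-1}{\rm E}(\chi_t\chi_t^\top)\mathcal J^{-1}$.*

**Remark 3.** The theorem needs neither Assumption 4.3 nor a fourth moment of the data. If $\epsilon_t$ is symmetric, then $\varphi=0$ and $\Sigma$ is the leading block of $({\rm E}\epsilon_t^4-1)\{{\rm E}(\Phi_t\Phi_t^\top)\}^{-1}$. This is the asymptotic variance of the untargeted QML estimator from one series of length $NT$ with known mean (Francq and Zakoïan, 2004).

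## 5 Conclusion

Pooling converts the stable errors of variance targets into a bias of fractional order. For $\kappa<2$, the same condition $N/T^{\kappa-1}\to\infty$ makes the VT-QML estimator asymptotically normal and makes this bias dominant. The half-panel jackknife removes only part of it, while scale targeting avoids it at the cost of one parameter. We have not treated an estimated ARMA part, whose least squares score is itself heavy tailed here, or finite-sample performance.

## Appendix A: Proofs for Section 3

**Proof of Theorem 3.1.** Write $X=X_{1T}$ and $n=\lfloor1/\delta_T\rfloor$. We apply the convergence criterion for i.i.d. arrays (Kallenberg, 2002, Corollary 15.16). It states that Condition 1 implies $nP(X\in\cdot)\to\Lambda$ vaguely on $[-\infty,\infty]\setminus\{0\}$, and that for every $r>0$,

$$
n{\rm E}[X^2;|X|\le r]\to\sigma^2+\int_0^rx^2\Lambda(dx),\qquad n{\rm E}[X;|X|\le r]\to-\int_r^\infty x\Lambda(dx).
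$$

Split $n{\rm E}\{f(X)-f(0)\}$ at $|X|=r$. The outer part tends to $\int_r^\infty\{f-f(0)\}\,d\Lambda$. In the inner part, replace $f(X)-f(0)$ by $f'(0)X+f''(0)X^2/2$. The error is at most
$$
\sup_{|x|\le r}|f''(x)-f''(0)|\cdot n{\rm E}[X^2;|X|\le r].
$$
Letting $T\to\infty$ and then $r\to0$ proves the first claim. The second follows from the two limits above with $r=1$, since ${\rm E}[X;X>1]=-{\rm E}[X;|X|\le1]$. ∎

**Proof of Theorem 3.2.** Part (i) follows from $|g(x)-g'(0)x|\le C\min(x^2,|x|)$ and Markov's inequality.

For (ii), Theorem 3.1 shows that the characteristic function of $N\bar g$ is $\{1+\delta_T\mathcal A(e^{\mathrm is^\top g})+o(\delta_T)\}^N$. Its limit is continuous in $s$, so Lévy's theorem applies.

For (iii), Theorem 3.1 gives ${\rm Var}\,g(X_{1T})=\delta_T\{\mathcal A(gg^\top)+o(1)\}$. The normalized summands are bounded by $C(N\delta_T)^{-1/2}\to0$, so Lindeberg's condition holds. ∎

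## Appendix B: The score of one series

Only Assumptions 4.1–4.2 are in force in this appendix.

### B.1 Preliminary facts

**Moments.** Pad the coefficients with zeros to a common order. Choose $1<p<p_1<3/2$ so close to one that $\sum_l\|\tau_{0l}\epsilon_t^2+\nu_{0l}\|_{p_1}<1$ and ${\rm E}|\epsilon_t|^{4p_1}<\infty$. Iterating (2.1) with Minkowski's inequality gives $z_t^2\in L_{p_1}$.

**Coupling.** Let $z^*$ be a stationary solution with the same innovations as $z$ for $t\ge1$. Suppose that the two pasts are jointly independent of these innovations. For $t>\max(L,K)$,
$$
{\rm E}|h_t-h_t^*|\le\sum_l(\tau_{0l}+\nu_{0l})\,{\rm E}|h_{t-l}-h_{t-l}^*|.
$$
Since $h_t,h_t^*\ge a$, it follows that

$$
{\rm E}|z_t^2-z_t^{*2}|+{\rm E}|z_t-z_t^*|\le C\rho^t,\qquad t\ge0. \tag{B.1}
$$

Let $F_t=F(\epsilon_t,\epsilon_{t-1},\dots)$, and obtain $F_t^*$ by replacing $\epsilon_0$ with an independent copy. For $q\ge2$, Wu (2005) gives

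$$
\Big\|\sum_{t=1}^T(F_t-{\rm E}F_t)\Big\|_q\le C_q\sqrt T\sum_{t\ge0}\|F_t-F_t^*\|_q. \tag{B.2}
$$

Two sequences for which the last sum is finite also have absolutely summable cross-covariances.

**The likelihood.** Let $\vartheta=(\zeta,v,m)$, where $e^v$ is the target divided by $\omega_{0i}$ and $m$ is the standardized error in the mean. The stationary and feasible standardized variances are

$$
\begin{aligned}
H_t(\vartheta)&=a(\zeta)e^v+\sum_{j\ge1}\psi_j(z_{t-j}-m)^2,\\
\hat H_t(\vartheta)&=\gamma(\zeta)e^v\sum_{j=0}^{t-1}\pi_j+\sum_{j=1}^{t-1}\psi_j(z_{t-j}-m)^2+\frac{c_h}{\omega_{0i}}q_t .
\end{aligned}
$$

Here $q_t=\sum_k\nu_kq_{t-k}$, with $q_t=1$ for $t\le0$. Put $\ell_t=-\frac12\{\log H_t+(z_t-m)^2/H_t\}$, define $\hat\ell_t$ in the same way from $\hat H_t$, and let $Q(\vartheta)={\rm E}\ell_t(\vartheta)$.

The pair $(\zeta,v)$ is a smooth reparametrization of the usual GARCH parameter. Hence the identification results in the proofs of Theorems 2.1–2.2 of Francq and Zakoïan (2004) apply: $Q(\zeta,v,0)$ has its unique maximum at $(\zeta_0,0)$, and its Hessian $-\mathcal J$ there is negative definite. The matrix $\Gamma$ is the leading block of $\mathcal J$.

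**Derivatives.** We write $D$ for a partial derivative in $\vartheta$ and $|D|$ for its order. Each of $\pi_j,\psi_j,q_j$ is a polynomial in $\zeta$ with nonnegative coefficients and degree at most $j$. The coordinates of $\zeta$ are bounded away from zero on $\Theta$, so for $|D|\le5$ and $j\ge1$,

$$
\psi_j\le C\rho^j,\qquad|D\psi_j|\le Cj^{|D|}\psi_j. \tag{B.3}
$$

The same bounds hold for $\pi_j$ and $q_j$.

Let $\mathcal D=\Theta\times[v_0,\infty)\times[-1,1]$, where $v_0$ is a fixed negative integer, chosen as low as needed below. The target is not bounded above on $\mathcal D$.

### B.2 Three lemmas

**Lemma B.1.** *(i) The variable $M_t=\sup_{\mathcal D}\max_{1\le|D|\le5}|D\ell_t|$ belongs to $L_p$. Hence the derivatives of $Q$ of orders one to five are bounded on $\mathcal D$.*

*(ii) The variable $J_t=\sup_{\mathcal D}\max_{1\le|D|\le2}|D\hat\ell_t-D\ell_t|$ satisfies $\|J_t\|_p\le C\rho^t$.*

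*(iii) There is a neighborhood $\mathcal U$ of $\zeta_0$ such that $\sup_{\zeta\in\mathcal U}\|\xi(\zeta)\|_{2p}\le CT^{-1/2}$, where*
$$
\xi(\zeta)=\max_{1\le|D|\le3}\ \sup_{v\ge v_0,\,|m|\le1}\frac1{1+v^2}\Big|\frac1T\sum_{t=1}^TD\ell_t(\vartheta)-DQ(\vartheta)\Big|.
$$

*Proof.* (i) We adapt the ratio bounds of Francq and Zakoïan (2004). Since $z^2\le2(z-m)^2+2$, we have $CH_t\ge e^v+\sum_j\psi_jz_{t-j}^2$ on $\mathcal D$. By (B.3), $|DH_t|\le C(e^v+\sum_jj^5\psi_jz_{t-j}^2)$. Both bounds hold for $\hat H_t$ with the sums restricted to $j<t$. Therefore

$$
\frac{|DH_t|}{H_t}+\frac{|D\hat H_t|}{\hat H_t}\le B_t:=C+C\sum_{j\ge1}j^5\min(1,\rho^jz_{t-j}^2).
$$

The variable $B_t$ has all moments, because $\|\min(1,\rho^jz_t^2)\|_r\le\rho^{j/r}$ for $r\ge1$.

For $|D|\ge1$, $D\ell_t$ is a linear combination of products of the following form: at most $|D|$ ratios $D_1H_t/H_t$, multiplied by either $1$ or $(z_t-m)^n/H_t$ with $n\le2$. Thus $M_t\le C(1+z_t^2)B_t^5$, and Hölder's inequality gives (i).

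(ii) With $\rho$ close enough to one, let $W=1+\sum_{j\ge0}\rho^jz_{-j}^2$. Then (B.3) gives $|D(H_t-\hat H_t)|\le C\rho^te^vW$ for $|D|\le2$. Since $H_t,\hat H_t\ge e^v/C$,

$$
\Big|\frac{DH_t}{H_t}-\frac{D\hat H_t}{\hat H_t}\Big|\le CB_t\min(1,\rho^tW),\qquad\Big|\frac1{H_t}-\frac1{\hat H_t}\Big|\le C\min(1,\rho^tW).
$$

Hence $J_t\le C(1+z_t^2)B_t^2\min(1,\rho^tW)$. Now apply Hölder's inequality with $z_t^2\in L_{p_1}$ and $\|\min(1,\rho^tW)\|_r\le(\rho^t{\rm E}W)^{1/r}$.

(iii) For any $\varepsilon>0$, we have $\psi_j(\zeta_0)\le(1+\varepsilon)^j\psi_j(\zeta)$ on a small enough $\mathcal U$. There,
$$
h_t/H_t\le C+C\sum_j(1+\varepsilon)^j\min(1,\rho^jz_{t-j}^2).
$$
The right side is in $L_4$ once $(1+\varepsilon)\rho^{1/4}<1$. We also have $|D\ell_t|\le CB_t^5(1+\epsilon_t^2h_t/H_t)$, where $\epsilon_t$ is independent of the other factors. Thus $D\ell_t$ is bounded in $L_{2p_1}$, uniformly over $\vartheta\in\mathcal D$ with $\zeta\in\mathcal U$.

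Replace $\epsilon_0$ by an independent copy. The differences $DH_t-DH_t^*$ do not involve $v$, so the product form of $D\ell_t$ gives

$$
|D\ell_t-D\ell_t^*|\le C(1+z_t^2+z_t^{*2})(B_t+B_t^*)^5\sum_{j=0}^t\rho^j\big(|z_{t-j}-z_{t-j}^*|+|z_{t-j}^2-z_{t-j}^{*2}|\big).
$$

By (B.1) and the Cauchy–Schwarz inequality, ${\rm E}|D\ell_t-D\ell_t^*|^{1/2}\le C\rho^t$. Interpolating with the $L_{2p_1}$ bound gives $\|D\ell_t-D\ell_t^*\|_{2p}\le C\rho^t$. By (B.2), each centered average with $1\le|D|\le5$ therefore has $L_{2p}$-norm at most $CT^{-1/2}$, uniformly in $\vartheta$.

On the box $[n,n+1]\times[-1,1]$, use
$$
\sup|f|\le C\iint(|f|+|f_v|+|f_m|+|f_{vm}|).
$$
Minkowski's inequality and summation over $n\ge v_0$ with weights $C/(1+n^2)$ complete the proof. ∎

Now let $X=X_{iT}$ and $\bar z=T^{-1}\sum_tz_t$. Put $\hat w=\hat\omega_i/\omega_{0i}=1+X-\bar z^2$ and $\hat v=\log\hat w$. Up to an additive constant, $\hat{\mathcal L}(\zeta,\hat\omega)$ is the average over $i$ of

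$$
\mathcal L_i(\zeta)=\frac1T\sum_{t=1}^T\hat\ell_t(\zeta,\hat v,\bar z).
$$

**Lemma B.2.** *There is $w_0\in(0,1)$ such that the event $\mathcal G=\{\hat w\ge w_0,\ |\bar z|\le1\}$ satisfies $P(\mathcal G^c)\le CT^{-p}$. For derivatives $D$ in $\zeta$ of order one or two, the following hold uniformly in $i$:*

*(i) $\sup_\Theta|D\mathcal L_i|\le C\log^4T$ on $\mathcal G$;*

*(ii) ${\rm E}[1+\sup_\Theta|D\mathcal L_i|^2;\mathcal G^c]=o(1/T)$;*

*(iii) ${\rm E}\sup_\Theta|D\mathcal L_i(\zeta)-DQ(\zeta,0,0)|\to0$.*

*Proof.* Choose $\varepsilon>0$ with $\sup_xP(|\epsilon_t-x|\le\varepsilon)\le1/2$. Given the past, the event $|z_t-z_{t-1}|>\varepsilon\sqrt a$ has probability at least $1/2$. By the Azuma–Hoeffding inequality, outside an event of probability at most $e^{-(T-1)/8}$,

$$
\frac{\varepsilon\sqrt a}4\le\frac1{T-1}\sum_{t=2}^T|z_t-z_{t-1}|\le4\sqrt{\hat w}.
$$

This defines $w_0$, and we take $v_0\le\log w_0$. Burkholder's inequality gives $\|\bar z\|_{2p}\le CT^{-1/2}$, and the bound on $P(\mathcal G^c)$ follows.

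We next give two pathwise bounds. Since $\hat H_t\ge\hat w/C$ and $\sum_t(z_t-\bar z)^2=T\hat w$, we always have $T^{-1}\sum_t(z_t-\bar z)^2/\hat H_t\le C$. By (B.3), we also always have $|D\hat H_t|/\hat H_t\le CT^2$. Hence $\sup_\Theta|D\mathcal L_i|\le CT^4$.

When $\hat w\ge w_0$, the ratio $|D\hat H_t|/\hat H_t$ is at most $C\log^2T$. Indeed, the intercept and the initial value contribute at most $C$. Lags $j\le C_1\log T$ contribute at most $C\log^2T$. The other lags contribute at most $CT\sum_{j>C_1\log T}j^2\rho^j$, which is bounded for large $C_1$. So $\sup_\Theta|D\mathcal L_i|\le C\log^4T$ whenever $\hat w\ge w_0$.

This proves (i). It also bounds the expectation in (ii) by $CT^8e^{-T/8}+CT^{-p}\log^8T$.

For (iii), Lemma B.1 shows that on $\mathcal G$,

$$
\Big|D\mathcal L_i(\zeta)-\frac1T\sum_tD\ell_t(\zeta,0,0)\Big|\le\frac1T\sum_tJ_t+2\min(1,|\hat v|+|\bar z|)\,\frac1T\sum_tM_t .
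$$

The right side tends to zero in $L_1$, because $\hat v,\bar z\stackrel p\to0$ and $M_t\in L_p$. The mean ergodic theorem in $C(\Theta)$ and part (ii) finish the proof. ∎

The last lemma is the reduction to Section 3. Define
$$
g_\zeta(x)=\partial_\zeta Q\big(\zeta,\log\max(1+x,w_0),0\big).
$$
By Lemma B.1(i), $g_\zeta$ is admissible and $\sup_x|g_\zeta(x)-g_{\zeta_0}(x)|\le C|\zeta-\zeta_0|$. At $\vartheta=(\zeta_0,\log(1+x),0)$, we have $H_t=h_t+ax$ and $\partial_\zeta H_t=\dot h_t+x\dot a$. Hence $g_{\zeta_0}$ agrees with (4.1) for $x\ge w_0-1$, and we take $g=g_{\zeta_0}$.

**Lemma B.3.** *Let $\delta_T\ge1/T$ be any sequence with ${\rm E}\min(X^2,|X|)\le C\delta_T$. Put $R_i(\zeta)=\partial_\zeta\mathcal L_i(\zeta)-g_\zeta(X_{iT})$. Uniformly in $i$ and $\zeta\in\mathcal U$,*
$$
|{\rm E}R_i(\zeta)|\le C\sqrt{\delta_T/T},\qquad{\rm E}|R_i(\zeta)|^2\le C/T .
$$

*Proof.* Fix $\zeta$, and write $s(v,m)=\partial_\zeta Q(\zeta,v,m)$ and $Z(v,m)=T^{-1}\sum_t\partial_\zeta\ell_t(\zeta,v,m)-s(v,m)$. Let $v^\circ=\log(1+X)$. On $\mathcal G$, we have $0\le v^\circ-\hat v\le\bar z^2/w_0$ and

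$$
R_i=I+R^\circ,\qquad R^\circ=Z(\hat v,\bar z)+s(\hat v,\bar z)-s(v^\circ,0),\qquad|I|\le\frac CT\sum_tJ_t .
$$

*Second moment.* On $\mathcal G$, we have $|R^\circ|\le C\xi(1+\hat v^2)+C|\bar z|$. All moments of $\hat v1_{\mathcal G}$ are bounded, because $\hat v\ge\log w_0$ on $\mathcal G$ and ${\rm E}e^{\hat v}\le1$. Hölder's inequality thus gives ${\rm E}[|R^\circ|^2;\mathcal G]\le C/T$.

By Lemma B.2(i), $|R_i|\le C\log^4T$ on $\mathcal G$. Considering the cases $|I|\le|R^\circ|$ and $|I|>|R^\circ|$ separately, we get
$$
|R_i|^2\le4|R^\circ|^2+C(\log T)^{4(2-p)}|I|^p\quad\text{on }\mathcal G.
$$
The last term has expectation $o(1/T)$ by Lemma B.1(ii). Lemma B.2(ii) handles $\mathcal G^c$.

*Mean.* The variable $R_0=Z(0,0)+\partial_ms(0,0)\bar z$ has mean zero, and $\|R_0\|_2\le CT^{-1/2}$. Let $Y=\min(|X|,|X|^{1/2})$, so that ${\rm E}Y^2\le C\delta_T$. On $\mathcal G$, we have $|v^\circ|^k\le CY$ for $k=1,2,3$. Therefore

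$$
\begin{aligned}
|Z(\hat v,\bar z)-Z(0,0)|&\le C\xi(1+\hat v^2)(|\hat v|+|\bar z|)\le C\xi(Y+|\bar z|),\\
|s(\hat v,\bar z)-s(v^\circ,0)-\partial_ms(0,0)\bar z|&\le C|\bar z|(Y+|\bar z|).
\end{aligned}
$$

By the Cauchy–Schwarz inequality and Lemma B.1(ii), ${\rm E}[|R_i-R_0|;\mathcal G]\le C(T^{-1}+\sqrt{\delta_T/T})$. Finally,
$$
{\rm E}[|R_i-R_0|;\mathcal G^c]\le o(1/T)+\|R_0\|_2P(\mathcal G^c)^{1/2}=o(1/T).
$$
Since $\delta_T\ge1/T$, the bound on the mean follows. ∎

## Appendix C: Proofs for Section 4

**Proof of Proposition 4.1.** Put $A_t=\tau_{01}\epsilon_t^2+\nu_{01}$, so that $h_{t+1}=\gamma(\zeta_0)+A_th_t$. We have ${\rm E}A_t<1$, and ${\rm E}z_t^4=\infty$ forces ${\rm E}A_t^2\ge1$. By convexity, ${\rm E}A_t^\kappa=1$ has a unique positive root, which lies in $(1,2]$. Also, $A_t$ has a density and a finite moment of order greater than two.

For such a recursion, $\alpha_n^{-1}\sum_{t\le n}(h_t-1)$ converges to a non-degenerate law. For $\kappa<2$, this law is centered and $\kappa$-stable, with Lévy measure on $(0,\infty)$ (Bartkiewicz et al., 2011, Sections 4.3–4.4). For $\kappa=2$, it is centered normal (Guivarc'h and Le Page, 2008; Matsui and Mikosch, 2025, Proposition 3.9). The claim now follows from

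$$
\tau_{01}\sum_{t=1}^n(z_t^2-1)=(1-\nu_{01})\sum_{t=1}^n(h_t-1)+h_{n+1}-h_1. \qquad ∎
$$

**Proof of Proposition 4.2.** We compare a long sum with independent block sums, as in Jakubowski (1993). Cut one stationary path of length $NT$ into $N$ blocks of length $T$. Recompute each block from its own innovations, after giving it an independent stationary past. The new blocks have the joint law of the panel.

By (B.1), the total sum of squares changes by at most $CN$ in $L_1$. If $N=o(T)$, then $N=o(\sqrt{NT})=o(\alpha_{NT})$, and the first claim follows from Assumption 4.3. The choice $N=\lfloor1/\delta_T\rfloor$ is $o(T)$ and gives $\alpha_{NT}/T\to1$, which yields Condition 1. ∎

**Proof of Theorem 4.1.** Let $\bar{\mathcal L}=N^{-1}\sum_i\mathcal L_i$ and $\bar S=\partial_\zeta\bar{\mathcal L}$. Let $\zeta_{NT}$ maximize ${\rm E}\{\bar{\mathcal L}(\zeta)-\bar{\mathcal L}(\zeta_0)\}$ over $\Theta$.

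Integrate the gradient along segments of $\Theta$. Lemma B.2(iii) then shows that $\bar{\mathcal L}(\zeta)-\bar{\mathcal L}(\zeta_0)$ converges to $Q(\zeta,0,0)-Q(\zeta_0,0,0)$, with the supremum of the difference tending to zero in $L_1$. Thus $\hat\zeta\stackrel p\to\zeta_0$ and $\zeta_{NT}\to\zeta_0$, for any growth rate of $N$.

The Hessians also converge uniformly, by Lemma B.2(iii). The first-order conditions therefore give ${\rm E}\bar S(\zeta_{NT})=0$ for large $T$, and

$$
\hat\zeta-\zeta_*=\{\Gamma^{-1}+o_p(1)\}\bar S(\zeta_*)\ \text{ for }\zeta_*\in\{\zeta_0,\zeta_{NT}\},\qquad
\zeta_{NT}-\zeta_0=\{\Gamma^{-1}+o(1)\}{\rm E}\bar S(\zeta_0). \tag{C.1}
$$

Assumption 4.3 has not been used so far.

By Proposition 4.2 and Theorem 3.1, Lemma B.3 applies. The series are independent and $T\delta_T\to\infty$, so

$$
\bar S(\zeta_0)=\bar g+o(\delta_T)+O_p\big((NT)^{-1/2}\big),\qquad{\rm E}\bar S(\zeta_0)=\delta_T\{\mathcal Ag+o(1)\}. \tag{C.2}
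$$

(i) Let $r=NT/\alpha_{NT}$, so that $r=o(\sqrt{NT})$. For $\kappa<2$, we have $r\delta_T=(N\delta_T)^{1-1/\kappa}\to0$. For $\kappa=2$, we have $r\delta_T\le(2N\delta_T)^{1/2}\to0$. Theorem 3.2(i) and (C.2) give $r\bar S(\zeta_0)=g'(0)\,r\bar X+o_p(1)$. Since $N=o(T)$, the claim follows from Proposition 4.2 and (C.1).

(ii) Here $N/T\to0$, so (C.2) gives $N\bar S(\zeta_0)=N\bar g+o_p(1)$. Apply Theorem 3.2(ii) and (C.1).

(iii) The expansion of $\zeta_{NT}$ follows from (C.1)–(C.2). It implies $\sup_x|g_{\zeta_{NT}}(x)-g(x)|\le C\delta_T$. Since $\bar S(\zeta_{NT})$ has mean zero, we may center each of its components. The variance bound in Lemma B.3 then gives

$$
\bar S(\zeta_{NT})=\bar g-{\rm E}\bar g+O_p(\delta_TN^{-1/2})+O_p\big((NT)^{-1/2}\big).
$$

Both remainders are $o_p(\sqrt{\delta_T/N})$, so Theorem 3.2(iii) and (C.1) give the normal limit. The last claim holds because $\sqrt{\delta_T/N}=o(\delta_T)$. ∎

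**Proof of Theorem 4.2.** With $y=ax/h_t$, formula (4.1) gives

$$
g(x)-g'(0)x=\frac12{\rm E}\bigg[\frac{\dot h_t}{h_t}\Big\{\frac{y^2}{1+y}+\frac{y^2}{(1+y)^2}\Big\}-\frac{\dot a}a\frac{y^2}{(1+y)^2}\bigg].
$$

For $\kappa=2$, the coefficient of $x^2$ yields (4.2). For $\kappa<2$, integrate against $\Lambda(dx)=c\kappa(a/h_t)^\kappa y^{-\kappa-1}dy$. Then (4.2) follows from Fubini's theorem and the beta integrals

$$
\int_0^\infty\frac{y^{1-\kappa}}{1+y}dy=\frac\pi{|\sin\pi\kappa|},\qquad\int_0^\infty\frac{y^{1-\kappa}}{(1+y)^2}dy=\frac{(\kappa-1)\pi}{|\sin\pi\kappa|}.
$$

For the remaining claims, evaluate all coefficients at $\zeta_0$ and consider the direction
$$
\mathbf e=(-\tau_{01},\dots,-\tau_{0L},\ \nu(1),0,\dots,0)^\top.
$$
We have $a(\zeta)=1-\tau(1)/\nu(1)$ and $h_t(\zeta)-1=\{\tau(\mathcal B)/\nu(\mathcal B)\}(z_t^2-1)$, where $\mathcal B$ is the lag operator. Differentiating along $\mathbf e$ and using $\nu(1)\sum_j\pi_j=1$ gives

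$$
\mathbf e^\top\dot a=0,\qquad \mathbf e^\top\dot h_t=\nu(1)\sum_{j\ge0}\pi_j(h_{t-1-j}-h_t).
$$

Let $\phi$ be bounded, continuous and strictly decreasing on $[a,\infty)$. Its primitive $\Psi$ is strictly concave, so $\phi(h_t)(h_s-h_t)\ge\Psi(h_s)-\Psi(h_t)$, with strict inequality when $h_s\ne h_t$. The right side has mean zero by stationarity. Also $h_{t-1}\ne h_t$ almost surely. Hence

$$
{\rm E}\{\phi(h_t)\,\mathbf e^\top\dot h_t\}>0. \tag{C.3}
$$

Taking $\phi(h)=h^{-1-\kappa}$ in (C.3) gives $\mathbf e^\top\Gamma b>0$. Taking $\phi(h)=(h+ax)^{-2}$ with $x\ge0$ gives $\mathbf e^\top g'(0)<0$, and $\mathbf e^\top g(x)<0$ for all $x>0$. Thus $\mathbf e^\top\Omega\mathbf e>0$. For $\kappa<2$, the fourth cumulant of $\mathbf e^\top W_\lambda$ is $\lambda\int(\mathbf e^\top g)^4d\Lambda>0$, so $W_\lambda$ is not normal.

Finally, let $\kappa<2$ and $L=K=1$, and suppose that $s^\top\Omega s=0$. Then $s^\top g$ vanishes on $(0,\infty)$. Since $g(x)\to-\dot a/(2a)\ne0$ as $x\to\infty$, the vector $s$ is orthogonal to $\dot a$ and is therefore a multiple of $\mathbf e$. As $\mathbf e^\top g(x)<0$, we conclude that $s=0$. ∎

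**Proof of Corollary 4.1.** If ${\rm E}z_t^4<\infty$, then $z_t^2$ is a causal ARMA process with square-integrable martingale difference innovations. Hence ${\rm E}X_{1T}^2=O(1/T)$, and both ${\rm E}g(X_{1T})$ and ${\rm E}|g(X_{1T})|^2$ are $O(1/T)$. Lemma B.3 with $\delta_T=1/T$ and (C.1) give
$$
\hat\zeta-\zeta_0=O_p\big(T^{-1}+(NT)^{-1/2}\big)=O_p\big((NT)^{-1/2}\big).
$$

If ${\rm E}z_t^4=\infty$, use Proposition 4.1 and pass to a subsequence along which $N\delta_T$ converges in $[0,\infty]$. By Theorems 4.1–4.2, $\hat\zeta-\zeta_0$ has a nonzero limit after multiplication by $NT/\alpha_{NT}$, $N$ or $1/\delta_T$, according to the case. In each case the factor is $o(\sqrt{NT})$. ∎

**Proof of Theorem 4.3.** By stationarity, Theorem 4.1(iii) applies to each half panel. Since $\delta_{T/2}=2^{\kappa-1}\delta_T$, we get $\delta_T^{-1}(\hat\zeta_k-\zeta_0)\stackrel p\to2^{\kappa-1}b$ for $k=1,2$. This gives the limit of $\hat\zeta_J$, which is nonzero by Theorem 4.2. A set that contains both $\zeta_0$ and an estimator has diameter at least the distance between them, which proves the last claim. ∎

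**Proof of Theorem 4.4.** Let $V_i=\hat s_i/{\rm E}\hat s_i-1$ and $U_i=(V_i,\bar z_i)^\top$. We have $|z_t-z_{t-1}|\in L_{2p_1}$, so (B.1), interpolation and (B.2) give $\|U_i\|_{2p}\le CT^{-1/2}$. Therefore
$$
P\big(\max_i|U_i|>1/2\big)\le CNT^{-p}\to0,
$$
and we work on the complementary event.

Up to a constant, series $i$ contributes
$$
\frac1T\sum_t\hat\ell_t\big(\zeta,\ \eta-\eta_0+2\log(1+V_i),\ \bar z_i\big)
$$
to the objective function. The arguments for Lemma B.2(iii) and (C.1) apply to $\theta=(\zeta^\top,\eta)^\top$, with $\mathcal G$ replaced by $\{|U_i|\le1/2\}$. They give

$$
\tilde\theta-\theta_0=\{\mathcal J^{-1}+o_p(1)\}\,\frac1N\sum_i\tilde S_i, \tag{C.4}
$$

where $\tilde S_i$ is the score of series $i$ at $\theta_0$.

For $|u|\le1/2$, let $F_t(u)=\partial_{(\zeta,v)}\ell_t(\zeta_0,2\log(1+u_1),u_2)$, and let $\bar F_i$ be its time average for series $i$. Let $F_t+f_{it}$ be the same derivative of $\hat\ell_t$. Then
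$$
\tilde S_i=\bar F_i(U_i)+\frac1T\sum_{t\le T}f_{it}(U_i).
$$
Direct differentiation gives $F_t(0)=\frac12(\epsilon_t^2-1)\Phi_t$ and ${\rm E}\nabla F_t(0)=(-2\mathcal J\iota,\varphi)$, where $\iota$ is the last unit vector. Writing $\bar\chi_i$ for the time average of $\chi_{it}$, Taylor's formula yields

$$
\bar F_i(U_i)=\bar\chi_i-2\mathcal J\iota V_i+P_i+r_i,
$$

where
$$
P_i=\{\nabla\bar F_i(0)-{\rm E}\nabla F_t(0)\}U_i+\tfrac12\{{\rm E}\nabla^2F_t(0)\}[U_i,U_i].
$$

*The remainder.* By Lemma B.1, on $\{|U_i|\le1/2\}$,
$$
|r_i|\le C\{\xi(\zeta_0)|U_i|^2+|U_i|^3\}\le C\{\xi(\zeta_0)|U_i|^p+|U_i|^{2p}\}.
$$
The last expression has mean $O(T^{-(1+p)/2})=o(1/T)$.

*The quadratic term.* The $P_i$ are i.i.d., and each is a sum of products of two centered time averages. Hence $\|TP_i\|_p\le C$. Summability of the cross-covariances implies that $T{\rm E}P_i$ converges to a vector $\beta$.

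*The initial values.* Put $f_i=\sum_{t\ge1}f_{it}(0)$. By Lemma B.1(ii), $\|f_i\|_p\le C$, and on $\{|U_i|\le1/2\}$,
$$
\Big|\sum_{t\le T}f_{it}(U_i)-f_i\Big|\le C\min(1,|U_i|)\sum_{t\ge1}J_t+C\sum_{t>T}J_t.
$$
This bound tends to zero in $L_1$, uniformly in $i$.

Let $\beta_N=\beta+N^{-1}\sum_i{\rm E}f_i$. This vector is bounded and does not depend on the length of the panel. The von Bahr–Esseen inequality, applied to the independent variables $TP_i+f_i$, gives

$$
\frac1N\sum_i\tilde S_i=\bar\chi-2\mathcal J\iota\bar V+\frac1T\big\{\beta_N+O_p(N^{1/p-1})+o_p(1)\big\},
$$

where $\bar\chi$ and $\bar V$ are averages over the panel. Since $N=O(T)$, we have $\sqrt{N/T}\,N^{1/p-1}\to0$, and every term on the right is $O_p((NT)^{-1/2})$. By (C.4),

$$
\tilde\theta-\theta_0=\mathcal J^{-1}\bar\chi-2\iota\bar V+\mathcal J^{-1}\beta_N/T+o_p\big((NT)^{-1/2}\big).
$$

The term $\iota\bar V$ affects only $\tilde\eta$. Each half panel has the same expansion with bias $2\mathcal J^{-1}\beta_N/T$, so the jackknife cancels the bias. Hence $\tilde\zeta_J-\zeta_0$ equals the first $L+K$ coordinates of $\mathcal J^{-1}\bar\chi$, up to $o_p((NT)^{-1/2})$.

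Ordered first by $i$ and then by $t$, the $\chi_{it}$ are identically distributed, square-integrable martingale differences. Their average conditional variance converges in $L_1$ to ${\rm E}(\chi_t\chi_t^\top)$ by the ergodic theorem. The martingale central limit theorem completes the proof. ∎
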